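# Worst-case evaluation complexity of deterministic and randomized derivative-free methods under bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much noise derivative-free methods can tolerate when searching for an $\epsilon$-approximate stationary point of a function of $n$ variables with $L$-Lipschitz gradient. Each function value has an adversarial error of size at most $\delta$, the constants $L$ and $\delta$ are known, and $\rho=L\delta/\epsilon^2$ is below an absolute constant. For strongly convex problems with condition number two and initial gradient norm $\mathcal O(\epsilon)$, the optimal number of evaluations is $ne^{\Theta(n\rho)}$ for deterministic methods and $ne^{\Theta(n\rho^2)}$ for randomized methods, once the respective exponent exceeds an absolute constant. The randomized lower bound uses errors that depend on earlier queries, which is unnecessary when $n\rho^2$ exceeds a multiple of $\log n$. Thus forward differences have the best possible order of noise tolerance among deterministic methods with $\mathcal O(n)$ evaluations, and randomization improves it by a factor $\sqrt n$. For polynomial evaluation budgets, the number of random bits needed is also determined up to logarithmic terms. Multiplied by the usual iteration bounds, the upper bounds on evaluations extend to nonconvex, convex and strongly convex problems.

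**Keywords** Derivative-free optimization · Noisy function values · Worst-case complexity · Lower bounds · Randomization

## 1 Introduction

When an objective function is computed by a simulation, its derivatives are often unavailable and its values contain discretization and rounding errors [4]. Two things then matter in a Derivative-Free Optimization (DFO) method: how many values it needs, and how accurate they must be. In [7], Grapiglia proposed a deterministic quadratic regularization method for a function $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient. It aims at gradient approximations satisfying

$$\|g_k-\nabla f(x_k)\|\le \epsilon/5, \tag{1}$$

and computes them by forward differences with stepsize

$$h=\frac{2\epsilon}{5\sigma\sqrt n}, \tag{2}$$

where $\sigma$ is a regularization parameter that adapts to $L$. With exact values, the method finds a point with $\|\nabla f(x)\|\le\epsilon$ within $\mathcal O(n\epsilon^{-2})$, $\mathcal O(n\epsilon^{-1})$ and $\mathcal O(n\log(\epsilon^{-1}))$ evaluations in the nonconvex, convex and strongly convex cases. These bounds have the same linear dependence on $n$ as those of randomized methods [12], so determinism appears to cost nothing.

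However, $n$ also occurs in (2). If the values have errors of size $\delta$, the forward-difference error bound is $\sqrt n\,(Lh/2+2\delta/h)$ [3]. It guarantees (1) only if the relative noise level

$$\rho:=L\delta/\epsilon^2$$

is $\mathcal O(1/n)$. *Is the factor $\sqrt n$ in (2), with the precision that it demands, a defect of forward differences or a consequence of determinism?*

It is shown here to be a consequence of determinism. The answer is sharp on the class $\mathcal F$ of $L/2$-strongly convex functions with $L$-Lipschitz gradient and $\|\nabla f(x_0)\|\le20\epsilon$. For $\rho$ below an absolute constant, it reads as follows.

| | $\mathcal O(n)$ evaluations suffice if and only if | Evaluations needed above that level |
|---|---|---|
| Deterministic methods | $\rho=\mathcal O(1/n)$ | $ne^{\Theta(n\rho)}$ |
| Randomized methods | $\rho=\mathcal O(1/\sqrt n)$ | $ne^{\Theta(n\rho^2)}$ |

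In the second row the errors may depend on earlier queries. If they must be a fixed function of the query point, the lower bound obtained is $e^{\Omega(n\rho^2)}$. In either model, at $\rho=n^{-1/2}$ a randomized method needs $\mathcal O(n)$ values and every deterministic method needs $e^{\Omega(\sqrt n)}$.

Three related results are also proved.

- Even with exact values, a deterministic method that solves $\mathcal F$ with $\mathcal O(n)$ evaluations must, for large $n$, sample two points at distance $\mathcal O(\epsilon/(L\sqrt n))$ on some instance. This is the order of (2).
- One random rotation, drawn before the run, gives central differences the randomized noise tolerance up to a logarithmic factor.
- For $\rho=\mathcal O(1/\sqrt n)$ with a small constant, $\mathcal O(1+(n\rho)^2)$ random bits suffice to solve $\mathcal F$ with $\mathcal O(n)$ evaluations. For any polynomial budget, this many are necessary up to logarithmic terms.

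The closest earlier work is by Risteski and Li [14]. For Lipschitz convex functions, they determined up to logarithms the noise that randomized methods tolerate with polynomially many evaluations (see also [17]). The scale $n^{-1/2}$ already appears there, through spherical averaging and a hidden random direction. The deterministic lower bound, the matching exponents for smooth problems and the results on random bits appear to be new.¹

¹ A cost of determinism in a different setting, that of nonconvex problems with low curvature trace, is studied in [13]. With exact values no superpolynomial gap is possible on $\mathcal F$, since forward differences solve it with $\mathcal O(n)$ evaluations.

### 1.1 Contents

Section 2 states the assumptions and analyzes a family of gradient approximations. Section 3 derives the upper bounds. Section 4 proves the lower bounds and combines them with the upper bounds.

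### 1.2 Notation

The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, which may differ between statements. The Gaussian distribution $N(0,I/n)$ is denoted by $\gamma_n$. Throughout, $n\ge3$, $0<\rho\le1$ and $x_0=0$.

## 2 Problem formulation and auxiliary results

The goal is to find $x$ with $\|\nabla f(x)\|\le\epsilon$ under the following assumptions.

**A1** $f$ is differentiable and $\nabla f$ is Lipschitz with constant $L$.

**A2** $f\ge f_{low}$ on $\mathbb R^n$. Write $\Delta:=f(x_0)-f_{low}$.

**A3** An evaluation at $x$ returns a number $\tilde f(x)$ with $|\tilde f(x)-f(x)|\le\delta$. The error may depend on earlier queries.

The errors are called *static* if $\tilde f$ is a fixed function of $x$. Methods know $L$, $\delta$ and $\epsilon$. A method *solves $\mathcal F$ with $N$ evaluations* if it never makes more than $N$ evaluations and, for every $f\in\mathcal F$ and all errors allowed by A3, it returns an $\epsilon$-approximate stationary point with probability at least $1/2$.

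Four standard facts will be used.

**F1** If $v\sim\gamma_n$ and $F$ is 1-Lipschitz, then $P(|F(v)-\mathbb EF(v)|\ge t)\le2e^{-nt^2/2}$ [10]. For linear $F$, this remains true when $\gamma_n$ is conditioned on a convex set of positive measure.²

**F2** If $U$ is uniformly distributed on $SO(n)$ and $F$ is 1-Lipschitz for $\|\cdot\|_F$, then $P(F(U)\ge\mathbb EF(U)+t)\le e^{-c_0nt^2}$, with $c_0>0$ absolute [11, Chap. 5].

**F3** For jointly Gaussian centered variables, $P(|\xi_i|\le t_i\ \forall i)\ge\prod_iP(|\xi_i|\le t_i)$ [16].

**F4** In any dimension $d$, a ball of radius $1/4$ has $\gamma_d$-measure at most $2^{-d}$. Indeed, its volume times the maximal density is at most $(\sqrt e/4)^d$.

² The Brascamp–Lieb inequality [5] bounds the variance of $F$ by $1/n$ under every exponential tilt of the conditioned measure. Hence the logarithmic moment generating function has second derivative at most $1/n$.

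The gradient approximations depend on a stepsize $h>0$, an orthogonal matrix $U$ and a block size $b\in\{1,\dots,n\}$. Split $\mathbb R^n$ into $m=\lceil n/b\rceil\le2n/b$ coordinate subspaces $E_j$ of dimension at most $b$. In the unit sphere of $E_j$, fix a $1/2$-net $\mathcal N_j$ with at most $5^b$ points. Define $g(x)=\sum_jg^j$, where

$$g^j\in\operatorname*{argmin}_{y\in UE_j}\ \max_{u\in U\mathcal N_j}\left|\langle y,u\rangle-\frac{\tilde f(x+hu)-\tilde f(x-hu)}{2h}\right|. \tag{3}$$

This takes at most $4n5^b$ evaluations. For $b=1$ it amounts to central differences along the columns of $U$. The truncation errors are measured by

$$\phi_x(u)=\frac{f(x+hu)-f(x-hu)}{2h}-\langle\nabla f(x),u\rangle,\qquad Z_x(U)=\Big(\sum_{j=1}^m\max_{u\in\mathcal N_j}\phi_x(Uu)^2\Big)^{1/2}.$$

The function $\phi_x$ is odd, and

$$\nabla\phi_x(u)=\tfrac12\big[\nabla f(x+hu)+\nabla f(x-hu)\big]-\nabla f(x).$$

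Under A1, $\nabla\phi_x$ is therefore $Lh$-Lipschitz and vanishes at $0$. On the unit ball, $\phi_x$ is $Lh$-Lipschitz and $|\phi_x|\le Lh/2$.

The first lemma shows that the error of (3) depends on the number of blocks rather than on $n$.

**Lemma 1** *Under A1 and A3,*

$$\|g(x)-\nabla f(x)\|\le4Z_x(U)+\frac{4\sqrt m\,\delta}{h}\qquad\text{and}\qquad Z_x(U)\le\frac{\sqrt m\,Lh}{2}. \tag{4}$$

*Proof* Let $p^j$ be the projection of $\nabla f(x)$ onto $UE_j$. Its objective value in (3) is at most $e_j:=\max_{u\in\mathcal N_j}|\phi_x(Uu)|+\delta/h$, and so is that of $g^j$. Hence $|\langle g^j-p^j,u\rangle|\le2e_j$ on a $1/2$-net, which gives $\|g^j-p^j\|\le4e_j$. The blocks are orthogonal, so the first inequality follows from the triangle inequality in $\mathbb R^m$. The second follows from $|\phi_x|\le Lh/2$. □

For most rotations, the factor $\sqrt m$ disappears from the bound on $Z_x$. The proof follows Milman's concentration argument for Dvoretzky's theorem (see [10]). Random orthogonal directions have been used in DFO before, for example in [8].

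**Lemma 2** *Suppose that A1 holds, let $U$ be uniform on $SO(n)$, and let $\theta\ge1$. There is an absolute constant $C_1$ such that, for each $x$, the inequality*

$$Z_x(U)\le C_1\sqrt\theta\,Lh \tag{5}$$

*holds with probability at least $1-e^{-\theta n}$. It holds simultaneously for all $\|x\|\le D$ with probability at least $1-(1+2D\sqrt n/h)^ne^{-\theta n}$.*

*Proof* For a unit vector $u$, the variable $\phi_x(Uu)$ has mean zero because $\phi_x$ is odd. By F2 and a union bound,

$$P\Big(\max_{u\in\mathcal N_j}|\phi_x(Uu)|\ge tLh\Big)\le2\cdot5^be^{-c_0nt^2}.$$

Integration gives $\mathbb E\max_{u\in\mathcal N_j}\phi_x(Uu)^2\le4b(Lh)^2/(c_0n)$. Summing over the blocks yields $\mathbb EZ_x^2\le8(Lh)^2/c_0$.

Let $\Pi_j$ be the projector onto $E_j$. Then

$$|Z_x(U)-Z_x(U')|^2\le(Lh)^2\sum_j\|(U-U')\Pi_j\|_F^2=(Lh)^2\|U-U'\|_F^2 .$$

By F2 again, $Z_x\le(\sqrt8+\sqrt\theta)Lh/\sqrt{c_0}$ with probability at least $1-e^{-\theta n}$.

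Finally, the identity

$$\phi_x(u)=\frac1{2h}\int_{-h}^h\langle\nabla f(x+su)-\nabla f(x),u\rangle\,ds$$

shows that $Z_x$ is $2L\sqrt n$-Lipschitz in $x$. The ball of radius $D$ has an $(h/\sqrt n)$-net with at most $(1+2D\sqrt n/h)^n$ points. A union bound over this net completes the proof, with $C_1=2+4/\sqrt{c_0}$. □

## 3 Quadratic regularization method with block differences

The method below keeps the accuracy (1) and the threshold $4\epsilon/5$ of [7]. Since $L$ is known, the regularization parameter is fixed at $L$ and no Hessian approximation is used.

**Algorithm 1.**

**Step 0.** Choose $b$ and $h$, and set $k:=0$.

**Step 1.** Choose an orthogonal matrix $U_k$ and compute $g_k=g(x_k)$ by (3) with $U=U_k$.

**Step 2.** If $\|g_k\|<4\epsilon/5$, return $x_k$.

**Step 3.** Set $x_{k+1}=x_k-g_k/L$, which minimizes $\langle g_k,y-x_k\rangle+\frac L2\|y-x_k\|^2$. Increase $k$ by one and go to Step 1.

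Put $\omega=4/(25L)$, and let $T$ be any applicable value among

$$T=\begin{cases}\lfloor\Delta/(\omega\epsilon^2)\rfloor&\text{in general},\\[2pt] 2\lceil D_0/(\omega\epsilon)\rceil&\text{if $f$ is convex},\\[2pt] \left\lceil\frac1{2\omega\mu}\log\left(1+\frac{\Delta}{\omega\epsilon^2}\right)\right\rceil&\text{if $f$ is $\mu$-strongly convex}.\end{cases} \tag{6}$$

In the second line, the set $\{f\le f(x_0)\}$ is assumed to lie within distance $D_0>0$ of a minimizer. The next lemma is the usual descent argument, as in [7].

**Lemma 3** *Suppose that A1 and A2 hold, and that (1) holds at every executed iteration $k\le T$. Then Algorithm 1 returns an $\epsilon$-approximate stationary point at some iteration $k\le T$. Moreover, $\|x_k\|\le5\Delta/\epsilon$ whenever (1) holds at all iterations before $k$.*

*Proof* If the method stops, (1) gives $\|\nabla f(x_k)\|<\epsilon$. Otherwise $\|g_k-\nabla f(x_k)\|\le\|g_k\|/4$, and A1 gives

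$$f(x_k)-f(x_{k+1})\ge\frac{\|g_k\|^2}{4L}\ge\omega\max\{\epsilon,\|\nabla f(x_k)\|\}^2. \tag{7}$$

This proves the general case. The decrease is also at least $\epsilon\|x_{k+1}-x_k\|/5$, which bounds $\|x_k\|$.

Let $\Delta_k=f(x_k)-\inf f$. In the convex case $\|\nabla f(x_k)\|\ge\Delta_k/D_0$, so (7) yields $\Delta_j\le D_0^2/(\omega j)$. For $j=T/2$ this is at most $j\omega\epsilon^2$, which allows at most $j$ further steps. In the strongly convex case $\|\nabla f(x_k)\|^2\ge2\mu\Delta_k$, so $\Delta_T\le e^{-2\omega\mu T}\Delta<\omega\epsilon^2$, which allows no further step. □

Combining the three lemmas gives the upper bounds.

**Theorem 1** *Suppose that A1–A3 hold. There is an absolute constant $C$ with the following properties.*

*(a) Let $C\rho\le1$, $b=\lceil Cn\rho\rceil$, $h=\epsilon/(20L\sqrt m)$ and $U_k=I$. Then Algorithm 1 returns an $\epsilon$-approximate stationary point within $20(T+1)\,n\,5^{Cn\rho}$ evaluations.*

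*(b) Let $\theta\ge1$, $C\theta\rho^2\le1$, $b=\lceil C\theta n\rho^2\rceil$ and $h=\epsilon/(40C_1\sqrt\theta L)$. Let the $U_k$ be independent and uniform on $SO(n)$. With probability at least $1-(T+1)e^{-\theta n}$, Algorithm 1 returns such a point within $20(T+1)\,n\,5^{C\theta n\rho^2}$ evaluations.*

*(c) If a single uniform rotation is used at all iterations, the conclusion of (b) holds with probability at least $1-\big(1+10\Delta\sqrt n/(\epsilon h)\big)^ne^{-\theta n}$.*

*Proof* In (a), Lemma 1 bounds the gradient error by $\epsilon/10+80m\rho\epsilon$, and $m\rho\le2/C$. In (b) and (c), whenever (5) holds at $x_k$, the error is at most $\epsilon/10+160C_1\sqrt{m\theta}\,\rho\epsilon$, and $m\theta\rho^2\le2/C$. In both cases (1) follows for large $C$.

For (b), apply the first part of Lemma 2 conditionally on the past, at each of at most $T+1$ iterations. For (c), apply its second part with $D=5\Delta/\epsilon$. By induction and Lemma 3, the iterates remain in that ball.

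Lemma 3 now bounds the number of iterations by $T+1$, and each costs at most $4n5^b$ evaluations. □

**Remark 1** In (c), a value $\theta=\mathcal O(\log(2+nL\Delta/\epsilon^2))$ gives probability at least $1-e^{-n}$. If also $\rho\le c/\sqrt{n\theta}$, then $b=1$. The method is then ordinary central differencing in a coordinate system chosen once at random, and its stepsize depends only logarithmically on $n$.

## 4 Lower bounds

All hard functions are perturbations of $q(x)=\frac{3L}8\|x\|^2$. If $\nabla\psi$ is $L/4$-Lipschitz and $\|\nabla\psi(0)\|\le20\epsilon$, then $q+\psi\in\mathcal F$. Such functions belong to all three problem classes of [7].

The *masking oracle* for $q+\psi$ returns $q(x)$ when $|\psi(x)|\le\delta$, and the exact value otherwise. Its errors are static and satisfy A3.

The next lemma finds a direction almost orthogonal to all chords of a set of $Kn$ points. For $Kn$ prescribed vectors, a bound of order $\sqrt{\log K/n}$ is classical [2, 6]. Applying it to all chords would replace $\log K$ by $\log(Kn)$. This loss is avoided by using landmarks and nearest neighbors, as in the distance oracles of [18].

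**Lemma 4** *Let $K\ge2$, and let $X\subset\mathbb R^n$ be nonempty with $|X|\le Kn$. There is a unit vector $v$ such that*

$$|\langle v,x-y\rangle|\le\eta\|x-y\|\qquad\forall x,y\in X, \tag{8}$$

*with $\eta=32\sqrt{\log(18K^2)/n}$.*

*Proof* Let $M=\lceil2|X|/n\rceil\le\min\{|X|,3K\}$. For $x\in X$, let $r(x)$ be the smallest radius for which the closed ball centered at $x$ contains at least $M$ points of $X$. Scan these balls by increasing radius, and keep each one that is disjoint from those already kept. The set $Y$ of centers of the kept balls satisfies $|Y|\le|X|/M\le n/2$. Every $x\in X$ has a point $z(x)\in Y$ with $\|x-z(x)\|\le2r(x)$.

Let $\mathcal D$ consist of the vectors $x-z(x)$ and the vectors $x-y$ with $\|x-y\|<r(x)$, where $x,y\in X$. Then $|\mathcal D|\le M|X|\le3K^2n$.

Let $\xi$ be a standard Gaussian vector in $Y^\perp$, a subspace of dimension $d\ge n/2$, and put $t^2=2\log(18K^2)$. By F3,

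$$P\big(|\langle\xi,u\rangle|\le t\|u\|\ \ \forall u\in\mathcal D\big)\ge\Big(1-\frac1{18K^2}\Big)^{3K^2n}\ge e^{-n/3}.$$

By F4, $P(\|\xi\|\le\sqrt d/4)\le2^{-n/2}<e^{-n/3}$. Some $\xi$ therefore satisfies all these inequalities and has norm greater than $\sqrt d/4$. The vector $v=\xi/\|\xi\|$ is orthogonal to $Y$ and satisfies $|\langle v,u\rangle|\le\eta\|u\|/4$ on $\mathcal D$.

This proves (8) when $\|x-y\|<\max\{r(x),r(y)\}$. For any other pair,

$$|\langle v,x-y\rangle|\le|\langle v,x-z(x)\rangle|+|\langle v,y-z(y)\rangle|\le\frac\eta2\big(r(x)+r(y)\big)\le\eta\|x-y\|.\qquad\square$$

The next lemma turns such a direction into a smooth function that has a large gradient everywhere but almost vanishes on $X$. It uses the regularization of Lasry and Lions [9], whose constants do not depend on the dimension.

**Lemma 5** *Let $X$ be finite and nonempty, let $\eta>0$, and let $A$ be the set of all $v\in\mathbb R^n$ satisfying (8). There are functions $\psi_v$, $v\in A$, with $\psi_{-v}=-\psi_v$, such that:*

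*(a) $\nabla\psi_v$ is $L/8$-Lipschitz, and $\|\nabla\psi_v(x)-8\epsilon v\|\le16\epsilon\eta$ for all $x\in\mathbb R^n$;*

*(b) $|\psi_v(x)|\le2^{11}\eta^2\epsilon^2/L$ for $x\in X$;*

*(c) $|\psi_v(x)-\psi_{v'}(x)|\le2^{14}(\eta\epsilon^2/L)\|v-v'\|$ for $x\in X$ and $v,v'\in A$.*

*Proof* Put $G=16\epsilon\eta$ and $\Lambda=L/8$. For a $G$-Lipschitz function $\varphi$, define

$$\hat\varphi(y)=\inf_z\Big\{\varphi(z)+\frac\Lambda4\|z-y\|^2\Big\},\qquad S\varphi(x)=\sup_y\Big\{\hat\varphi(y)-\frac\Lambda2\|y-x\|^2\Big\}.$$

Both functions are $G$-Lipschitz, and

$$\varphi-G^2/\Lambda\le\hat\varphi\le\varphi,\qquad\hat\varphi\le S\varphi\le\hat\varphi+G^2/(2\Lambda).$$

Thus $|S\varphi-\varphi|\le G^2/\Lambda$. The infimum is attained within distance $2G/\Lambda$ of $y$, and the supremum within distance $G/\Lambda$ of $x$. Hence, for any two $G$-Lipschitz functions,

$$|S\varphi(x)-S\varphi'(x)|\le\sup_{\|z-x\|\le3G/\Lambda}|\varphi(z)-\varphi'(z)|. \tag{9}$$

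The function $S\varphi+\frac\Lambda2\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Likewise $\hat\varphi-\frac\Lambda4\|\cdot\|^2$ is concave. Moreover,

$$S\varphi(x)-\frac\Lambda2\|x\|^2=\sup_y\Big\{\hat\varphi(y)-\frac\Lambda4\|y\|^2-\frac\Lambda4\|y-2x\|^2\Big\}.$$

The expression in braces is jointly concave in $(x,y)$, so the left-hand side is concave. These two curvature bounds imply that $S\varphi$ has a $\Lambda$-Lipschitz gradient.

For $v\in A$, set

$$\varphi_v(z)=\min_{y\in X}\{8\epsilon\langle v,y\rangle+G\|z-y\|\},\qquad\psi_v=8\epsilon\langle v,\cdot\rangle-\tfrac12(S\varphi_v-S\varphi_{-v}).$$

The function $\varphi_v$ is $G$-Lipschitz, and by (8) it equals $8\epsilon\langle v,\cdot\rangle$ on $X$. This gives (a) and (b).

For (c), fix $x\in X$, and let $y$ attain the minimum defining $\varphi_v(z)$. Comparing $y$ with $x$ and using (8) gives $2\|z-y\|\le\|x-y\|+2\|z-x\|$. Hence $\|x-y\|\le4\|z-x\|$. It follows that $\varphi_v(z)-8\epsilon\langle v,x\rangle$ is $32\epsilon\|z-x\|$-Lipschitz in $v\in A$.

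Since $S$ commutes with the addition of constants, (9) shows that $S\varphi_v(x)-8\epsilon\langle v,x\rangle$ is Lipschitz in $v$ with constant $96\epsilon G/\Lambda\le2^{14}\eta\epsilon^2/L$. Applying this to $v$ and $-v$ proves (c). □

The deterministic lower bound now follows. It places no restriction on where the method samples or how it uses the values.

**Theorem 2** *There is an absolute constant $C$ such that, if $K\ge2$ and $n\rho\ge C\log K$, no deterministic method solves $\mathcal F$ with $Kn$ evaluations, even for static errors.*

*Proof* Run the method with the answers $q(x)$. Let $X$ be its set of queries, which may be assumed nonempty, and let $\hat x$ be its output. Take $v$ and $\eta$ from Lemma 4. For large $C$, one has $2^{11}\eta^2\le\rho\le1$. By Lemma 5, $|\psi_v|\le\delta$ on $X$, and $7\epsilon\le\|\nabla\psi_v\|\le9\epsilon$ everywhere.

Both $q+\psi_v$ and $q-\psi_v$ belong to $\mathcal F$. Their masking oracles reproduce the run, so the method returns $\hat x$ for both. Their gradients at $\hat x$ differ by at least $14\epsilon$, and so the method fails on one of them. □

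The same construction shows that the order of the stepsize (2) is necessary even without noise.

**Corollary 1** *There is an absolute constant $C$ with the following property. Let $K\ge2$ and*

$$\frac{C\epsilon}{L}\sqrt{\frac{\log K}{n}}\le h\le\frac\epsilon L .$$

*A deterministic method that makes at most $Kn$ exact evaluations, at points pairwise at distance at least $h$, fails on some $f\in\mathcal F$.*

*Proof* Construct $X$ and $\psi_v$ as above. For large $C$, one has $|\psi_v|\le Lh^2/256$ on $X$, and $7\epsilon\le\|\nabla\psi_v\|\le9\epsilon$ everywhere.

Let $\beta(y)=\max\{0,1-4\|y\|^2/h^2\}^2$. Its gradient is $32/h^2$-Lipschitz and has norm at most $4/h$. The supports of the functions $\beta(\cdot-x)$, $x\in X$, have disjoint interiors. Therefore

$$\psi=\psi_v-\sum_{x\in X}\psi_v(x)\,\beta(\cdot-x)$$

vanishes on $X$, has an $L/4$-Lipschitz gradient, and satisfies $6\epsilon\le\|\nabla\psi\|\le10\epsilon$. The method cannot distinguish $q+\psi$ from $q-\psi$, and it fails on one of them. □

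Against randomized methods the hidden direction is drawn at random, as in [14, 17]. To obtain $\log K$ rather than $\log(Kn)$, the oracle repeats its current prediction whenever A3 allows it. This idea comes from the median mechanism of [15].

**Theorem 3** *There is an absolute constant $C$ such that no randomized method solves $\mathcal F$ with $N\ge2$ evaluations in either of the following cases:*

*(a) $N\le Kn$, $K\ge2$ and $n\rho^2\ge C\log K$;*

*(b) $n\rho^2\ge C\log N$, even for static errors.*

*Proof* Let $\chi:\mathbb R^n\to[0,1]$ be a smooth radial function, with profile independent of $n$, that equals one for $\|x\|\le1$ and zero for $\|x\|\ge2$. The gradient of $\chi(x)\langle v,x\rangle$ is $C_0\|v\|$-Lipschitz for an absolute constant $C_0\ge1$. Define

$$r=48C_0\epsilon/L,\qquad a(x)=6\epsilon\chi(x/r)\,x,\qquad f_v(x)=q(x)+\langle v,a(x)\rangle.$$

If $\|v\|\le2$, then $f_v\in\mathcal F$ and its minimizer is $-8\epsilon v/L$. By strong convexity, an output $\hat x$ can then succeed only if

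$$\|v+L\hat x/(8\epsilon)\|\le1/4. \tag{10}$$

Draw $v\sim\gamma_n$. Markov's inequality gives $P(\|v\|\le2)\ge3/4$. It therefore suffices to show that, for each fixed outcome of the method's random choices, (10) has probability less than $3/8$. Assume that exactly $N$ evaluations are made. Put $t=\rho\sqrt n/(576C_0)$, so that $\delta\ge t\|a(x)\|/\sqrt n$ for all $x$.

**Case (a).** Before the $i$th query $y_i$, let $S_i$ be the set of vectors $v$ consistent with the previous answers. Let $\bar v_i$ be the mean of $\gamma_n$ conditioned on $S_i$. The oracle returns

$$q(y_i)+\langle\bar v_i,a(y_i)\rangle+2\delta k_i,\qquad k_i=\left\lfloor\frac{\langle v-\bar v_i,a(y_i)\rangle}{2\delta}+\frac12\right\rfloor .$$

This satisfies A3. Each $S_i$ is an intersection of slabs, so it is convex, and almost surely it has positive measure. By F1, conditionally on the past,

$$P(|k_i|\ge j)\le2e^{-(2j-1)^2t^2/2}\qquad(j\ge1).$$

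For large $C$ this gives $\mathbb E|k_i|\le4e^{-t^2/2}$. With $\ell=n/(1000K)$, it follows that

$$P\Big(\sum_i|k_i|>\ell\Big)\le4000K^2e^{-t^2/2}\le\frac18 .$$

Put $z=1/(1000K^2)$. The number of vectors $k\in\mathbb Z^N$ with $\sum_i|k_i|\le\ell$ is at most

$$z^{-\ell}\sum_{k\in\mathbb Z^N}z^{\sum_i|k_i|}=z^{-\ell}\Big(\frac{1+z}{1-z}\Big)^N\le z^{-\ell}e^{3zKn}\le e^{n/100}.$$

Each such vector determines the output. By F4, the probability of (10) is at most $1/8+e^{n/100}2^{-n}<3/8$.

**Case (b).** Use the masking oracle, and consider the $N$ queries made when all answers are $q(x)$. By F1, the actual run differs from this one with probability at most $2Ne^{-t^2/2}\le1/8$. By F4, (10) has probability at most $1/8+2^{-n}<3/8$. □

The next theorem describes the transition between the noise levels $1/n$ and $1/\sqrt n$ in terms of random bits. Its upper bound uses Hadamard matrices with random signs, as in [1].

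**Theorem 4** *There are absolute constants $c$ and $C$ with the following properties.*

*(a) If $N\ge2$ and $(n\rho)^2\ge C(s+\log N)\log N$, no method using at most $s$ fair random bits solves $\mathcal F$ with $N$ evaluations, even for static errors.*

*(b) If $n\rho^2\le c$, some method solves $\mathcal F$ with $Cn$ evaluations and at most $C(1+(n\rho)^2)$ fair random bits.*

*Proof* (a) Run the method with the answers $q(x)$ for each of the $2^s$ bit strings. Let $X$ be the set of all queries, so $|X|\le2^sN$. Put $\eta^2=4\log(2^{s+1}N)/n$. The hypothesis gives

$$n\rho^2\ge(C/8)\,\eta^2\log N. \tag{11}$$

If $\eta>1/16$, Theorem 3(b) applies for large $C$. Assume therefore that $\eta\le1/16$, and take $A$ and $\psi_v$ from Lemma 5.

Draw $v\sim\gamma_n$. A union bound over pairs of points gives $P(v\notin A)\le\frac12|X|^2e^{-n\eta^2/2}\le1/8$. Thus the event $\mathcal E=\{v\in A,\ \|v\|\le2\}$ has probability at least $5/8$. On this event, $q+\psi_v\in\mathcal F$.

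Fix $x\in X$. By Lemma 5(c), the map $v\mapsto\psi_v(x)$ is odd and Lipschitz on the symmetric set $A$. Extend it to $\mathbb R^n$ with the same Lipschitz constant and take the odd part. This gives an extension with mean zero. By F1 and (11), for large $C$,

$$P\big(v\in A,\ |\psi_v(x)|>\delta\big)\le2\exp\Big(-\frac{n\rho^2}{2^{29}\eta^2}\Big)\le\frac1{8N}.$$

Now fix a bit string and use the masking oracle. The probability that $\mathcal E$ occurs and the run differs from the run on $q$ is at most $1/8$. If the runs agree, the output $\hat x$ does not depend on $v$. By Lemma 5(a), success then requires $\|\nabla q(\hat x)+8\epsilon v\|\le2\epsilon$, which has probability at most $2^{-n}\le1/8$ by F4.

The success probability conditional on $\mathcal E$ is therefore at most $2/5$. Averaging over the bit strings gives a vector $v$ for which the method succeeds with probability less than $1/2$.

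(b) Let $p$ be the smallest power of two with $p\ge\max\{1,C_2(n\rho)^2\}$, where $C_2$ is a large absolute constant. For small $c$, one has $p\le n$. Add dummy variables so that the dimension $n'<2n$ is a multiple of $p$.

Let $H$ be an orthogonal $p\times p$ matrix with entries $\pm p^{-1/2}$. At each iteration, draw a diagonal matrix $\Sigma$ of $p$ random signs. In Step 1, compute $g_k$ by central differences along the columns of $\operatorname{diag}(\Sigma H,\dots,\Sigma H)$, and discard the dummy coordinates.

Each column $u$ is uniform on $\{\pm p^{-1/2}\}^p$ within its block, so $\mathbb E\phi_x(u)=0$. Let $u^{(i)}$ be $u$ with its $i$th sign reversed. Since $\nabla\phi_x$ is $Lh$-Lipschitz,

$$\tfrac12|\phi_x(u)-\phi_x(u^{(i)})|\le|\partial_i\phi_x(u)|/\sqrt p+Lh/p.$$

The Poincaré inequality on the discrete cube gives

$$\mathbb E\phi_x(u)^2\le\frac14\sum_{i=1}^p\mathbb E|\phi_x(u)-\phi_x(u^{(i)})|^2\le\frac{4L^2h^2}p .$$

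With $h^2=\delta\sqrt p/(2L)$, it follows that, conditionally on the past,

$$\mathbb E\|g_k-\nabla f(x_k)\|^2\le2n'\Big(\frac{4L^2h^2}p+\frac{\delta^2}{h^2}\Big)\le\frac{16n\rho\epsilon^2}{\sqrt p}\le\frac{16\epsilon^2}{\sqrt{C_2}}.$$

Thus (1) fails with probability at most $400/\sqrt{C_2}$ at each iteration. On $\mathcal F$ one may take $\Delta=400\epsilon^2/L$, and hence $T=2500$. Stop after at most $T+1$ iterations. For large $C_2$, Lemma 3 and a union bound prove the claim. □

The last theorem collects the upper and lower bounds. Let $N_{\rm det}$ and $N_{\rm rand}$ be the smallest numbers of evaluations with which deterministic and randomized methods, respectively, solve $\mathcal F$ under A3.

**Theorem 5** *There are absolute constants $c$ and $C$ such that*

$$ne^{cn\rho}\le N_{\rm det}\le ne^{Cn\rho}\qquad\text{if }\ C/n\le\rho\le c,$$

$$ne^{cn\rho^2}\le N_{\rm rand}\le ne^{Cn\rho^2}\qquad\text{if }\ C/\sqrt n\le\rho\le c.$$

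*The first line also holds for static errors. So does the second if $n\rho^2\ge C\log n$.*

*Proof* For the upper bounds, use Theorem 1(a) and (b) with $T=2500$ and $\theta=3$, stopping after at most $T+1$ iterations. The constant factors can be absorbed into the exponentials.

For the lower bounds, use Theorem 2 with $K=e^{cn\rho}$ and Theorem 3(a) with $K=e^{cn\rho^2}$. For static errors, Theorem 3(b) gives the lower bound $e^{2cn\rho^2}$ when $c$ is small. This is at least $ne^{cn\rho^2}$ under the stated condition. □

## 5 Conclusion

The deterministic method of [7] matches randomized methods in its linear dependence on $n$, at the price of a stepsize of order $\epsilon/(L\sqrt n)$. This paper showed that the price cannot be avoided. With $\mathcal O(n)$ evaluations on well-conditioned problems started near a solution, the largest tolerable error in the function values has order $\epsilon^2/(Ln)$ for deterministic methods and $\epsilon^2/(L\sqrt n)$ for randomized ones. Above these levels, the cost grows exponentially at the rates in Theorem 5.

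The absolute constants are large and were not optimized. Two questions remain open here: whether the lower bounds can be multiplied by a factor that grows with $\Delta$ or with the condition number, and whether the logarithmic gap in Theorem 4 can be closed.
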